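# A Cube-Root Lower Bound on the Clearing Error in Dynamic Combinatorial Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic approximate competitive equilibrium from equal incomes (DACEEI) requires one price vector to clear all markets, within relative error $\epsilon_f$, in every period after an initial fraction $\epsilon_n$ of the agents has arrived. Nguyen, Teytelboym and Vardi (2023) implement it under random arrivals with capacities that scale as $1/(\epsilon_n\epsilon_f^3)$. We show that this rate is optimal. For $\epsilon_n\le 1/4$, sufficiently small $\epsilon_f$, budgets in $[0.95,1]$ and $m\ge\log^2(1/\epsilon_f)$ goods, we construct a market with capacities $\Omega(\log m/(\epsilon_n\epsilon_f^3))$ in which every online mechanism fails, on some population, with probability above $9/10$. Feasible bundles contain at most three objects. Thus the worst-case error falls only with the cube root of capacity, although a square-root rate is attainable when the population is known. A second example shows that their mechanism needs capacity linear in the number of types $\tau$. Finally, when the set of possible types is known and computation is unrestricted, capacity $(mn\log\tau)^{o(1)}/(\epsilon_n\epsilon_f^3)$ suffices for $n$ agents.

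## 1 Introduction

A resettlement agency or a daycare authority must assign scarce places to applicants as they arrive, without charging money and without knowing who will apply later. Pseudomarkets are attractive in such settings. If all applicants face the same prices and hold nearly equal token budgets, the outcome has strong fairness and efficiency properties (Budish, 2011).

Nguyen, Teytelboym and Vardi (2023), henceforth NTV, extend this idea to random arrivals. Their solution concept, the DACEEI, exempts the first $\epsilon_n n$ of the $n$ agents from optimizing. From then on, cumulative consumption of every positively priced good must track its prorated capacity within a factor $1\pm\epsilon_f$. Their online combinatorial assignment mechanism (OCAM) achieves this with probability at least $1-1/n$ when the smallest capacity satisfies
$$
c_{\min}\ \ge\ \frac{280\,\big(\tau\log(\epsilon_s n)+\log m+\sqrt n\log n\big)}{\epsilon_n\epsilon_f^3},
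\qquad \epsilon_s=\frac{\epsilon_n\epsilon_f}{4}. \tag{1}
$$
Here $m$ is the number of goods and $\tau$ is the number of types.

The denominator of (1) looks improvable. Sampling error explains only two powers of $\epsilon_f$. The third appears because the OCAM learns from just an $\epsilon_f/4$ share of the exempt agents. An analogous extra power in online linear programming was removed by better algorithms.

This paper determines, up to subpolynomial factors, how far (1) can be improved.

1. **The denominator is optimal.** In the worst case, every online mechanism needs capacity $\Omega(\log m/(\epsilon_n\epsilon_f^3))$. This holds for $\epsilon_n\le1/4$, small $\epsilon_f$, budgets in $[0.95,1]$ and $m\ge\log^2(1/\epsilon_f)$. The mechanism may ignore incentives and choose its prices after the last arrival (Theorem 1).
2. **The OCAM needs the factor $\tau$.** For small $\epsilon_f$ and budgets in $[1/2,1]$, it can fail at capacity $\Omega(\tau/(\epsilon_n\epsilon_f^3))$, whichever sample equilibrium it selects (Theorem 2).
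3. **Another mechanism nearly meets the lower bound.** If the set of possible types is known, the numerator can be replaced by $(mn\log\tau)^{o(1)}$. We make no claim that this mechanism is computationally efficient (Theorem 3).

The first result is the main one. It shows that clearing *in every period* has a cost of its own: two powers of $\epsilon_f$ suffice if markets need only clear at the end (Theorem 3(b)), or if the population is known (Proposition 1).

The idea is that exempt agents still count toward market clearing. We build two similar populations in which different sets of goods must have positive prices. Both sets can be consumed only by one group of agents, and keeping up with either set requires nearly the whole group. The mechanism must therefore identify the population within the first $O(\epsilon_f)$ share of the exempt phase.

Two obstacles stand in the way. First, a mechanism can leave a slightly overdemanded good free and compensate by withholding it from exempt agents. We prevent this with a ladder of goods whose capacities halve at each step. The first free good on the ladder would be heavily overdemanded, although the ladder as a whole has almost no slack. Second, the ladder requires a large group of agents, and the size of a large group is easy to estimate. We therefore hide the uncertainty in a small group and transmit it to the large group through prices.

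### 1.1 Related literature

The first related strand concerns pseudomarkets. The model and the DACEEI are due to NTV, who build on Budish (2011). Our positive results use the continuous, type-independent random budgets of Nguyen, Teytelboym and Vardi (2025). Highsmith (2026) gives asymptotic guarantees for an online matching pseudomarket with a known arrival distribution. The idea of transmitting a signal through the prices of complementary goods, and amplifying it from small goods to large ones, comes from the hardness reduction of Othman, Papadimitriou and Rubinstein (2016). We know of no published capacity lower bound for the DACEEI.

The second strand is online allocation with cardinal objectives. For random-order packing programs, capacity of order $\log m/\epsilon^2$ is necessary (Agrawal, Wang and Ye, 2014) and sufficient (Kesselheim et al., 2014). Jalota and Ye (2022) prove square-root lower bounds for static pricing in online Fisher markets. Hsu et al. (2016) show that Walrasian prices generalize from a sample when supply is $\tilde O(m/\epsilon^2)$. These results all have the usual statistical exponent. Theorem 1 shows that the DACEEI has a larger one.

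Finally, Theorem 3 is related to adaptive data analysis. Private multiplicative weights gives sample bounds proportional to the square root of the logarithm of the domain size (Hardt and Rothblum, 2010; Bassily et al., 2016). We instead work with a known prior, as in Elder (2016), and remove it by minimax. The proof borrows the information potential of correlation rounding (Raghavendra and Tan, 2012) and the information-theoretic form of hypercontractivity (Ahlswede and Gács, 1976; Nair, 2014).

## 2 Model

There are $m$ goods with positive integer capacities $c^1,\dots,c^m$, the smallest being $c_{\min}$. A *bundle* is a vector in $\{0,1\}^m$, also written as a set. A *type* consists of a set of feasible bundles and a strict ranking of them. The empty bundle is always feasible and is ranked last.

A *market* specifies the capacities, the number of agents $n$, and a set $\Theta$ of $\tau\ge3$ possible types. A *population* assigns a type in $\Theta$ to each agent. Agents arrive one at a time in uniformly random order and are indexed by arrival.

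An *online mechanism* knows the market but not the population. It irrevocably gives agent $k$ a bundle $x_k$ that is feasible for her, using only the first $k$ reports and its own coin flips. The OCAM is such a mechanism. Logarithms are natural.

**Definition 1** (NTV). An allocation $(x_k)$, budgets $(b_k)$ and prices $p\in\mathbb R_+^m$ form an $(\epsilon_b,\epsilon_n,\epsilon_f)$-*DACEEI* if, for every integer $k\in[\epsilon_n n,n]$:

- (i) $x_k$ is agent $k$'s best feasible bundle of cost at most $b_k$;
- (ii) $1-\epsilon_b\le b_k\le1$;
- (iii) $\sum_{i\le k}x_i^j\le(1+\epsilon_f)kc^j/n$ for every good $j$;
- (iv) $\sum_{i\le k}x_i^j\ge(1-\epsilon_f)kc^j/n$ for every good $j$ with $p^j>0$.

All three error parameters lie in $(0,1)$. We call a good *priced* if $p^j>0$ and *free* otherwise. The following benchmark shows that random arrival by itself costs only two powers of $\epsilon_f$.

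**Proposition 1.** *If $c_{\min}\ge3\log(2mn^2)/(\epsilon_n\epsilon_f^2)$, a designer who knows the population, but not the arrival order, can implement a DACEEI with probability at least $1-1/n$.*

All proofs are in the appendix.

## 3 A Lower Bound for Every Online Mechanism

### 3.1 The market

Write $\epsilon=\epsilon_f$. The market consists of $K$ disjoint copies of one *district*. Let $Q=2^{\ell+3}$ be the power of two in $\big(\frac1{20\epsilon},\frac1{10\epsilon}\big]$, and let
$$
D=\left\lceil\frac{10^{-7}\log K}{\epsilon_n\epsilon^3}\right\rceil .
$$
Capacities and group sizes are given in units of $D$. Each district has the following goods.

| Goods | Capacity of each |
|---|---|
| $g$ | $2$ |
| $h$ | $Q+1$ |
| $a_i^+,\ a_i^-$ for $1\le i\le\ell$ | $Q/2^i$ |
| $f_1,f_2,f_3$ | $100Q$ |
| $e_1,e_2,e_3$ | $10^4Q$ |

Put $e=e_1$ and $f=f_1$. Each district has a hidden sign $\xi\in\{+1,-1\}$, drawn uniformly and independently. It also has a *pool* of $4D$ agents. Given $\xi$, each pool member is independently a *sensor* with probability $(1+4\epsilon\xi)/2$. Otherwise she is *idle*, meaning that only the empty bundle is feasible for her. The non-idle agents are as follows.

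| Group | Size | Nonempty feasible bundles, best first |
|---|---|---|
| Sensors | $2(1+4\epsilon\xi)$ in expectation | $\{g,h\},\ \{g\}$ |
| Choosers | $Q$ | $\{h,e,a_1^+\},\dots,\{h,e,a_\ell^+\},\ \{h,a_1^-\},\dots,\{h,a_\ell^-\},\ \{h\}$ |
| Reserve buyers of $g$ | $4$ | $\{g,e,f\}$ |
| Reserve buyers of $h$ | $2(Q+1)$ | $\{h,e,f\}$ |
| One group for each pair $i<i'$ | $200Q$ | $\{e,f_i,f_{i'}\}$ |
| One group for each pair $i<i'$ | $2\cdot10^4Q$ | $\{e_i,e_{i'}\}$ |

The market itself is deterministic. Only the population is random.

### 3.2 Properties of the market

The last two rows of the table hold $p(e)$ near $1/2$ and $p(f)$ near $1/4$. The reserve buyers then keep $g$ and $h$ priced.

When $\xi=+1$, the sensors bid up $g$ and cannot afford to add $h$. Then $h$ is cheap, and every good on the ladder $a^+$ must be priced. When $\xi=-1$, good $g$ is cheap and the sensors bid up $h$. The choosers can no longer afford $h$ together with $e$, and every good on the ladder $a^-$ must be priced.

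Each ladder has total capacity $Q-8$, while the choosers have size $Q$. So only an $O(\epsilon)$ share of the exempt choosers can miss the correct ladder. This gives our main result.

**Theorem 1.** *There are absolute constants $\alpha,\epsilon_0>0$ such that the following holds. Let $\epsilon_b\le1/20$, $\epsilon_n\le1/4$, $\epsilon_f\le\epsilon_0$ and $m\ge\log^2(1/\epsilon_f)$. There is a market with $m$ goods, at most $m$ types, feasible bundles of at most three objects, $n=O\big(m\log m/(\epsilon_n\epsilon_f^4)\big)$ agents and*
$$
c_{\min}\ \ge\ \frac{\alpha\log m}{\epsilon_n\epsilon_f^3}
$$
*with the following property. For every online mechanism there is a population on which, with probability greater than $9/10$, no prices and budgets make the mechanism's allocation an $(\epsilon_b,\epsilon_n,\epsilon_f)$-DACEEI.*

For example, suppose that a quarter of the agents are exempt. For every large $c$, there is a market of size polynomial in $c$, with all capacities at least $c$, in which the error of every online mechanism is $\Omega(c^{-1/3})$ on some population. By Proposition 1, a designer who knows the population attains $O(\sqrt{\log c/c})$ in the same market.

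The theorem uses NTV's requirement that exempt agents also receive feasible bundles. It does not apply if the designer may discard goods and count them as consumed.

## 4 Dependence on the Number of Types

### 4.1 An example for the OCAM

The OCAM samples the first $\epsilon_s n$ agents and scales capacities by $\epsilon_s$. It computes prices, and a random budget in $[1-\epsilon_b,1]$ for each sampled type. These are chosen so that expected sample demand is at most scaled capacity, with equality for priced goods. Later agents face these prices and draw budgets independently according to their types.

Exact clearing of the sample can systematically favor the types that happen to be underrepresented in it. As a result, the term in (1) that involves $\tau$ is tight for the OCAM up to its logarithm.

**Theorem 2.** *There are absolute constants $\alpha,\epsilon_0>0$ such that the following holds for fixed $\epsilon_b\le1/2$, $\epsilon_n\in(0,1)$ and $\epsilon_f\le\epsilon_0$. There is a sequence of markets and populations with $\tau\to\infty$, $m=\tau+1$, feasible bundles of at most two objects and $c_{\min}\ge\alpha\tau/(\epsilon_n\epsilon_f^3)$, on which the OCAM violates condition (iii) at $k=n$ with probability tending to one. This holds for every selection of the sample equilibrium.*

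### 4.2 A mechanism with nearly optimal capacities

We keep the two phases of the OCAM and change how prices are learned.

1. Serve an initial sample by serial dictatorship with prorated capacities. Apply the randomized price rule of Appendix D to the sample's reports.
2. Give each later agent an independent budget, uniform on $[1-\epsilon_b,1]$, and her best affordable bundle.

Let $\lambda=\max\{2,\log(mn\log\tau)\}$.

**Theorem 3.** *There is an absolute constant $C$ such that, with $\Lambda=\exp(C\sqrt{\lambda\log\lambda})$, the following hold in every market.*

- *(a) If $c_{\min}\ge\Lambda/(\epsilon_n\epsilon_f^3)$, some online mechanism outputs an $(\epsilon_b,\epsilon_n,\epsilon_f)$-DACEEI with probability at least $1-1/n$ on every population.*
- *(b) If $c_{\min}\ge\Lambda/(\epsilon_n\epsilon_f^2)$, the same is true when (iii) and (iv) are required only at $k=n$.*

*For each arrival order and each outcome of the coin flips, no group of agents can all strictly gain by misreporting to either mechanism.*

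Since $\Lambda=(mn\log\tau)^{o(1)}$, part (a) matches Theorem 1, on the markets constructed there, within a factor $(m/(\epsilon_n\epsilon_f))^{o(1)}$. If bundles have bounded size, $\Theta$ can contain all types and still $\Lambda=(mn)^{o(1)}$. The price rule comes from a minimax argument, and we do not bound its running time.

## 5 Conclusion

The rate $1/(\epsilon_n\epsilon_f^3)$ is inherent in the DACEEI when the population is unknown. The linear dependence on the number of types is a feature of the OCAM, and neither it nor the term $\sqrt n$ is needed in general.

Three questions remain open. Can $\Lambda$ be reduced to a polynomial in $\lambda$? Can prices be learned efficiently for natural classes of preferences? And does the cubic rate persist when both $m$ and $\epsilon_n$ are fixed? Our ladders use a number of goods that grows with $\log(1/\epsilon_f)$.

# APPENDIX

## A Concentration and Market-Clearing Prices

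**Lemma 1.** *Draw $k$ items without replacement from a finite list of values $d_i\in[0,1]$ with mean $\mu$. Let $S$ be either the sum of the drawn values, or the number of successes when each drawn item independently succeeds with probability $d_i$. For $M\ge k\mu$ and $0<\epsilon\le1$,*
$$
\Pr[\,|S-k\mu|\ge\epsilon M\,]\le2e^{-\epsilon^2M/3}.
$$

*Proof.* The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Apply this to the exponential function and the values $td_i$, or $\log(1-d_i+d_ie^t)$. In both cases $\mathbb Ee^{tS}\le(1-\mu+\mu e^t)^k$ for all real $t$. The usual Chernoff calculation then bounds each tail at distance $z$ by $\exp(-z^2/(2k\mu+2z/3))$. Take $z=\epsilon M$. ∎

**Lemma 2.** *Let $z:[0,2]^m\to\mathbb R^m$ be continuous, with $z^j(p)<0$ whenever $p^j>1$. Then some $p$ has $z^j(p)\le0$ for all $j$, with equality whenever $p^j>0$.*

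*Proof.* By Brouwer's theorem, the map sending $p$ to the projection of $p+z(p)$ onto $[0,2]^m$ has a fixed point. No coordinate of this point equals $2$, and the claim follows. ∎

Let $d^j(\theta,p)$ be the probability that type $\theta$ chooses a bundle containing $j$ when her budget is uniform on $[1-\epsilon_b,1]$. If $F$ is the distribution function of the budget, she chooses a feasible bundle $x$ with probability
$$
\Big(F\big(\min_{y\succ x}p\cdot y\big)-F(p\cdot x)\Big)^+,
$$
where an empty minimum is $+\infty$. Thus $d^j$ is continuous in $p$, and it vanishes when $p^j>1$.

*Proof of Proposition 1.* Apply Lemma 2 to $z^j(p)=\sum_i d^j(\theta_i,p)-c^j$. Use these prices, with independent uniform budgets, from the first period. By Lemma 1 with $M=kc^j/n$, the probability that (iii) or (iv) ever fails is at most $2mn\exp(-\epsilon_f^2\epsilon_nc_{\min}/3)\le1/n$. ∎

## B Proof of Theorem 1

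Use the market of Section 3.1 with $K=\lfloor m/(2\log_2(1/\epsilon))\rfloor$ districts. Each district has $2\ell+8\le2\log_2(1/\epsilon)$ goods. To reach exactly $m$ goods, add goods of capacity $D$ that belong to no feasible bundle.

For small $\epsilon_0$ we have $\epsilon\le1/100$, $Q\ge72$ and $K\ge m^{1/3}\ge100$. There are $10K+1\le m$ types, $n=O(KQD)$ and $c_{\min}\ge D$. So the market has the stated parameters.

Put $k_0=\lceil\epsilon_nn\rceil$, $u=k_0/n$ and $T=\lceil36k_0/Q\rceil$. For small $\epsilon_0$,
$$
\epsilon_n\le u\le\min\{2\epsilon_n,\tfrac13\},\qquad T\le\frac{72k_0}{Q}\le k_0,\qquad D\le\frac{2\cdot10^{-7}\log K}{\epsilon_n\epsilon^3}.
$$
We also use $\epsilon Q\le0.1$ throughout.

### B.1 Step 1: Regular arrivals

Call an agent *late* if she arrives after period $k_0$. The *mass* of a set of late agents is its cardinality divided by $(1-u)D$. Call a realization *regular* if, in every district:

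- (R1) the late mass of each of the ten groups is within a factor $1\pm\epsilon$ of its size in the table;
- (R2) at most $(1+\epsilon)uQD$ choosers arrive by period $k_0$;
- (R3) more than $18uD$ choosers arrive by period $T$;
- (R4) at most $576uD/Q$ pool members arrive by period $T$.

Condition on the signs and apply Lemma 1. The counts in (R1) and (R2) have means at least $uD$. The count in (R3) has mean at least $36uD$, and the count in (R4) has mean at most $288uD/Q$. Each of the $13K$ requirements therefore fails with probability at most
$$
2e^{-\epsilon^2uD/3}\le2K^{-10^{-7}/(3\epsilon)}\le K^{-3}.
$$
Hence the realization is regular with probability at least $1-1/K$.

In Steps 2 and 3, fix a regular realization, a DACEEI and a district. Let $C_j$ be the capacity of good $j$ in units of $D$, and let $y(j)$ be the mass of late agents who receive it. Condition (iii) at period $n$ gives
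$$
y(j)\le\frac{1+\epsilon}{1-u}\,C_j\le1.6\,C_j. \tag{2}
$$
Subtracting the clearing conditions at $k_0$ from those at $n$ gives
$$
|y(j)-C_j|\le\epsilon\,\frac{1+u}{1-u}\,C_j\le2\epsilon C_j\qquad\text{if $j$ is priced.} \tag{3}
$$
Every late agent can afford a cost of $0.95$, and none can afford a cost above $1$.

### B.2 Step 2: The prices of $e$ and $f$

**Lemma 3.** *We have $0.45<p(e)<0.55$, $p(f)>0.175$ and $0.675<p(e)+p(f)<0.825$.*

*Proof.* We treat the triples $(e_i)$ and $(f_i)$ in that order, by the same argument. Number the goods of the triple $1,2,3$, and let $C$ be their common capacity. Each pair is wanted by a group of size $2C$. That group pays an additional amount $q\le1$, where $q=0$ for the first triple and $q=p(e)$ for the second.

Agents outside these three groups take at most one good of the triple each. Those who can do so have total size $603Q+6$ for the first triple and $2Q+6$ for the second. Their late mass is therefore at most $C/10$.

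Every pair costs more than $0.95-q$. Otherwise all late members of its group would buy it, contradicting (2).

Every pair also costs at most $1-q$. Suppose that $\{1,2\}$ costs more, so that no late member of its group buys. The other pairs are handled identically.

- If one of the two goods is free, the other costs more than $1-q$. It is then priced and has late consumption at most $C/10$, contradicting (3).
- If both are priced, then by (3) the other two groups buy a total mass of at least $2(1-2\epsilon)C-C/10>1.6C$. All these agents take good $3$, contradicting (2).

Now $2p_1=(p_1+p_2)+(p_1+p_3)-(p_2+p_3)$ gives $|p_1-(1-q)/2|<0.05$. Taking $q=0$ and then $q=p(e)$ proves the lemma. ∎

### B.3 Step 3: The sign forces a whole ladder to be priced

Write $a_i^\xi$ for $a_i^+$ when $\xi=+1$, and for $a_i^-$ when $\xi=-1$.

**Lemma 4.** *All the goods $a_1^\xi,\dots,a_\ell^\xi$ are priced.*

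*Proof.* Let $w=p(e)+p(f)$. By (2), in each group of reserve buyers some late agent cannot afford her bundle. Thus
$$
p(g),\,p(h)>0.95-w>0.125.
$$
Both goods are priced, so (3) gives
$$
2(1-2\epsilon)\le y(g)\le2(1+2\epsilon),\qquad Q+0.7\le y(h)\le Q+1.3. \tag{4}
$$
We first prove the following claim.

$(*)$ *If $a_i^\xi$ is free, then late choosers of mass at least $Q-2$ take one of $a_1^\xi,\dots,a_i^\xi$.*

*Case $\xi=+1$.* The late sensors have mass at least $2(1+4\epsilon)(1-\epsilon)>2(1+2\epsilon)$. By (4), one of them cannot afford $\{g\}$, so $p(g)>0.95$. Then $p(g)+p(h)>1$, and no late sensor takes $h$.

The late choosers have mass at most $Q+0.1$. By (4), some late reserve buyer of $h$ must therefore buy. Hence $p(h)+p(e)\le1-p(f)<0.95$. If $a_i^+$ is free, every late chooser can afford $\{h,e,a_i^+\}$. These choosers have mass at least $Q-0.1$, which proves $(*)$.

*Case $\xi=-1$.* The late sensors have mass at most $2(1-4\epsilon)(1+\epsilon)<2(1-2\epsilon)$. By (4), some late reserve buyer of $g$ buys, so $p(g)\le1-w$.

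If $p(g)+p(h)\le0.95$, then all late sensors and choosers take $h$. Their mass is at least $2(1-5\epsilon)+(1-\epsilon)Q\ge Q+1.8$, contradicting (4). Hence $p(h)>w-0.05>0.625$, and so $p(h)+p(e)>1$.

No late agent can now afford a bundle containing both $h$ and $e$. The late buyers of $h$ are therefore sensors, of mass at most $2$, and choosers. By (4), those choosers have mass at least $Q-2$. None of them can afford a bundle on the ladder $a^+$. If $a_i^-$ is free, each of them can afford $\{h,a_i^-\}$, which proves $(*)$.

Now suppose that the ladder $a^\xi$ has a free good. Let $a_i^\xi$ be the first one, with capacity $C=Q/2^i\ge8$. The earlier goods are priced and have total capacity $Q-2C$. By $(*)$ and (3),
$$
y(a_i^\xi)\ge Q-2-(1+2\epsilon)(Q-2C)\ge2C-2.2>1.6C.
$$
This contradicts (2). ∎

### B.4 Step 4: The mechanism must learn the signs too early

Call a chooser *correctly served* if she receives a good on her district's ladder $a^\xi$. Only choosers can consume ladder goods, and each consumes at most one.

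Suppose that the realization is regular and that some prices and budgets make the allocation a DACEEI. By Lemma 4 and condition (iv), at least $(1-\epsilon)u(Q-8)D$ choosers in each district are correctly served by period $k_0$. By (R2), the number of other choosers who have arrived by then is at most
$$
(1+\epsilon)uQD-(1-\epsilon)u(Q-8)D\le(8+2\epsilon Q)uD\le9uD.
$$
By (R3), a strict majority of the district's choosers in the first $T$ periods are correctly served.

Define a guess for each district: $\hat\xi=+1$ if a strict majority of these choosers receive a good on $a^+$, and $\hat\xi=-1$ otherwise. We have shown that, on a regular realization, the mechanism can succeed only if all $K$ guesses are right.

Condition on the arrival permutation and the mechanism's coins, and assume (R4), which depends only on the permutation. The guesses are then functions of the sensor-or-idle labels of the pool members who arrive by period $T$. The number of such labels in each district is at most
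$$
\frac{576uD}{Q}\le23040\,\epsilon\epsilon_nD\le\frac{\log K}{200\epsilon^2}.
$$
For one label, the Kullback–Leibler divergence between the two signs is $4\epsilon\log\frac{1+4\epsilon}{1-4\epsilon}\le48\epsilon^2$. So the laws $P_+,P_-$ of one district's labels satisfy $\mathrm{KL}(P_+\|P_-)\le\frac12\log K$.

The Bretagnolle–Huber inequality states that $\sum_x\min\{P_+(x),P_-(x)\}\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$ (Tsybakov, 2009, Lemma 2.6). Hence the best guess of one sign errs with probability at least $1/(4\sqrt K)$.

The pairs consisting of a district's sign and its labels are independent across districts. The posterior therefore factorizes, and the best joint guess is the best guess in each district separately. It is right with probability at most $(1-1/(4\sqrt K))^K\le e^{-\sqrt K/4}$.

Averaged over the random population, the mechanism succeeds with probability at most $1/K+e^{-\sqrt K/4}<1/10$. The same bound therefore holds for some fixed population. ∎

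## C Proof of Theorem 2

Let $K\to\infty$, and set
$$
D=\left\lceil\frac1{\epsilon_s\epsilon_f^2}\right\rceil,\qquad D'=\lfloor(1-3\epsilon_f)D\rfloor,\qquad c=\lfloor KD/10^4\rfloor.
$$
There is a good $z$ of capacity $c$. For each $k\le K$, there is a good $g_k$ of capacity $c+D'$ and a good $h_k$ of capacity $c$. There are $D$ agents of type $\theta_k$, with ranking $\{g_k,z\}\succ\{g_k\}\succ\emptyset$. There are $2c$ agents of type $\theta'_k$, with ranking $\{g_k,h_k\}\succ\emptyset$. No other bundles are feasible. Thus $\tau=2K$, and the capacities are as claimed.

Let $N_k$ be the number of sampled agents of type $\theta_k$. With probability tending to one:

- (E1) every type $\theta'_k$ has more than $\epsilon_sc$ sampled agents;
- (E2) at least $K/1000$ indices satisfy $\epsilon_sD/2\le N_k<\epsilon_sD'$.

Event (E1) follows from Lemma 1 and a union bound, since $c$ grows linearly in $K$. For (E2), any two of the exchangeable variables $N_k$ converge in law to independent $\mathrm{Bin}(D,\epsilon_s)$ variables. By Chebyshev's inequality, the fraction of qualifying indices converges in probability to the corresponding binomial probability. As $\epsilon_f\to0$, this binomial has standard deviation $(1+o(1))/\epsilon_f$, and $\epsilon_sD'$ lies $3+o(1)$ standard deviations below its mean. By the Berry–Esseen theorem, the probability tends to $\Phi(-3)>1/1000$, uniformly in $\epsilon_n$.

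Assume (E1) and (E2), and take any sample equilibrium. Let $y_k\le\epsilon_sc$ be the expected number of sampled agents of type $\theta'_k$ who buy. By (E1),
$$
p(g_k)+p(h_k)>1-\epsilon_b. \tag{5}
$$

If $N_k<\epsilon_sD'$, demand for $g_k$ is at most $y_k+N_k<\epsilon_s(c+D')$, so $g_k$ is free. By (E2), such types have at least $\epsilon_sKD/2000>\epsilon_sc$ sampled agents. They cannot all buy $z$ with certainty, so $p(z)>1-\epsilon_b$.

If $N_k>\epsilon_sD'$, then $p(g_k)>1-\epsilon_b$. Otherwise all $N_k$ agents take $g_k$, which forces $y_k<\epsilon_sc$. Then $h_k$ is free, contradicting (5). For such types, the bundle $\{g_k,z\}$ therefore costs more than $2-2\epsilon_b\ge1$.

Let $w_k$ be the probability that a sampled agent of type $\theta_k$ buys $z$, with $w_k=0$ if $N_k=0$. We have shown that $w_k>0$ implies $N_k\le\epsilon_sD'$. Since $z$ is priced, $\sum_kw_kN_k=\epsilon_sc$, and so $\sum_kw_k\ge c/D'$. The later agents of these types buy $z$ independently, with expected total
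$$
\sum_kw_k(D-N_k)\ge(1-\epsilon_s)\frac{D}{D'}\,c\ge\frac{1-\epsilon_f/4}{1-3\epsilon_f}\,c\ge(1+2\epsilon_f)c.
$$
The variance is at most the mean, and $c\to\infty$. Consumption of $z$ thus exceeds $(1+\epsilon_f)c$ with probability tending to one. ∎

## D Proof of Theorem 3

The price rule clears an estimated economy. To keep the estimate accurate at its own equilibrium, we base it on a compressed summary of the sample. The summary is chosen so that, given the summary, a new observation reveals little about any short description of the population. Steps 1 and 2 construct the summary, Step 3 obtains prices, and Step 4 analyzes the mechanism.

Enlarging $\lambda$ to an absolute constant changes only $C$, so we assume that $\lambda$ is large. Set
$$
J=\lceil8\lambda\rceil,\quad G=6J,\quad N=G^2,\quad \eta=G^{-5},\quad \Gamma=N^5,\quad L=\big\lceil\sqrt{\lambda/\log\lambda}\,\big\rceil,\quad\delta=e^{-2\lambda}.
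$$
Then $\Gamma^L=\exp(O(\sqrt{\lambda\log\lambda}))\le e^\lambda$.

Let $\mathcal X$ be a finite set with $\log|\mathcal X|\le e^\lambda$. Let $\nu$ be an unknown distribution on $\mathcal X$, drawn from a known prior $\pi$ of finite support. *Observations* are independent draws from $\nu$, given $\nu$. A *signal* is any finite-valued random variable jointly distributed with $\nu$.

For a signal $V$, let $I_r(V)$ be its mutual information with $r$ fresh observations, meaning observations independent of $V$ given $\nu$. This quantity is nondecreasing in $r$ and at most $I(V;\nu)$. Define
$$
v_r(V)=I_r(V)-\eta I(V;\nu),\qquad\Psi_r(\pi)=\max_Vv_r(V)\in[0,re^\lambda].
$$
The objective is the expectation of a continuous function of the posterior. The maximum is therefore attained, by Carathéodory's theorem and compactness.

Write $\pi_W$ for the posterior given a signal $W$. Follow $W$ by an optimal signal for $\pi_W$ and apply the chain rule. This gives
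$$
\mathbb E\,\Psi_r(\pi_W)\le\Psi_r(\pi)-v_r(W). \tag{6}
$$

### D.1 Step 1: Extracting a valuable signal from observations

**Lemma 5.** *For finite-valued $Z,P,Y$, there is a finite-valued randomized function $U$ of $(Z,P,Y)$ such that*
$$
I(U;P,Y\mid Z)\le N\,I(P;Y\mid Z), \tag{7}
$$
*and, for every finite-valued $V$ independent of $U$ given $(Z,P,Y)$,*
$$
I(V;Y\mid Z)\le I(V;U\mid Z)+I(V;Y\mid P,Z)+\tfrac1NI(V;P,Y\mid Z). \tag{8}
$$

*Proof.* Work separately on each value of $Z$ and suppress it. Choose $U$ to maximize
$$
\begin{aligned}
F(U)&=I(U;P)+I(U;Y)-(1+\tfrac1N)I(U;P,Y)\\
&=I(P;Y)-I(P;Y\mid U)-\tfrac1NI(U;P,Y).
\end{aligned}
$$
The maximum is attained as above. It is nonnegative because a constant has value zero, and this gives (7).

By the chain rule, the inequality $F(U,V)\le F(U)$ rearranges to
$$
I(V;Y\mid U)\le I(V;Y\mid P,U)+\tfrac1NI(V;P,Y\mid U).
$$
Conditional independence gives $I(V;Y\mid P,U)\le I(V;Y,U\mid P)=I(V;Y\mid P)$. Likewise, $I(V;P,Y\mid U)\le I(V;P,Y)$. Finally, $I(V;Y)\le I(V;U)+I(V;Y\mid U)$. Together these give (8). ∎

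**Lemma 6.** *For every prior $\pi$ and integer $1\le r\le\Gamma^{L-1}$, some randomized function $W$ of $\Gamma r$ observations satisfies*
$$
v_{\Gamma r}(W)\ge\tfrac14\big(\Psi_r(\pi)-\delta/2\big).
$$

*Proof.* Let $\psi=\Psi_r(\pi)$. If $\psi\le\delta/2$, take $W$ constant. Otherwise let $V$ attain $\psi$. Then
$$
I_{rN^5}(V)\le I(V;\nu)\le G^5I_r(V).
$$
So some $\rho\in\{r,rN,\dots,rN^4\}$ satisfies $I_{N\rho}(V)\le G\,I_\rho(V)$. Put $g=I_\rho(V)\ge\psi$. Take batches $Y_1,\dots,Y_N$ of $\rho$ fresh observations each. Then $I(V;Y_t)=g$ for each $t$, and every randomized function of the batches has information at most $Gg$ about $V$.

*Construction.* We define variables $U_t^i$ for levels $0\le i\le J$ and times $1\le t\le N$. Write
$$
W_t^i=\big(U_{t'}^{i'}:\ i'\ge i,\ t'\le t\big),
$$
so that $W_t^{i-1}$ contains $W_t^i$. Set $U_t^0=Y_t$. For $i\ge1$, generate $U_t^i$ with new coins by Lemma 5, applied to $Z=W_{t-1}^i$, $P=W_{t-1}^{i-1}$ and $Y=Y_t$.

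Let $w_i=I_\rho(W_N^i)$. Since $Y_t$ is fresh for $W_{t-1}^i$, we have $I(W_{t-1}^i;Y_t)\le w_i$.

*Every level is informative.* Let $\Delta_i=\sum_tI(V;Y_t\mid W_{t-1}^i)$. By the chain rule,
$$
\sum_tI(V;U_t^i\mid W_{t-1}^i)\le I(V;W_N^i)\le Gg.
$$
In particular $\Delta_0\le Gg$. Summing (8) over $t$ gives $\Delta_i\le\Delta_{i-1}+2Gg$. Hence $\Delta_J\le3JGg=Ng/2$.

For each $t$, we also have $g\le I(W_{t-1}^J;Y_t)+I(V;Y_t\mid W_{t-1}^J)$. Summing over $t$ gives $Ng\le Nw_J+Ng/2$. Therefore
$$
e^{2\lambda}\ge\rho e^\lambda\ge w_0\ge\dots\ge w_J\ge\psi/2>\delta/4.
$$
Since $2^J>4e^{4\lambda}$, some level $i\ge1$ has $w_{i-1}\le2w_i$. Take $W=W_N^i$.

*This level reveals little about $\nu$.* Expand $I(W;\nu)$ by the chain rule, listing the components of $W$ in time order. Consider a component $U=U_t^{i'}$, generated from $(Z,P,Y)$, and let $E$ be the list of preceding components. This list contains $Z$, so
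$$
I(U;\nu\mid E)\le I(U;\nu,E\mid Z)\le I(U;P,Y\mid Z).
$$
Apply (7) and telescope over the nested levels:
$$
I(W;\nu)\le N\sum_t\sum_{i'=i}^JI(W_{t-1}^{i'-1};Y_t\mid W_{t-1}^{i'})\le N\sum_tI(W_{t-1}^{i-1};Y_t)\le N^2w_{i-1}\le2N^2w_i.
$$
It follows that $v_{\Gamma r}(W)\ge(1-2\eta N^2)w_i\ge w_i/2\ge\psi/4$. The construction uses $N\rho\le\Gamma r$ observations. ∎

### D.2 Step 2: Reducing the potential

**Lemma 7.** *There is $s=\exp(O(\sqrt{\lambda\log\lambda}))$ such that, for every prior $\pi$, some randomized function $W$ of $s$ observations satisfies $\mathbb E\,\Psi_1(\pi_W)\le\delta$.*

*Proof.* Let $M=\lceil16\Gamma e^{3\lambda/L}\rceil$. Run one stage for each of $r=\Gamma^{L-1},\dots,\Gamma,1$, in that order.

A stage starts from the current posterior $\pi_0$. It applies Lemma 6 repeatedly with new observations, conditioning each time only on the signals produced so far. This gives posteriors $\pi_1,\pi_2,\dots$. By (6),
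$$
\sum_{k=0}^{M-1}\tfrac14\big(\mathbb E\,\Psi_r(\pi_k)-\delta/2\big)\le\mathbb E\,\Psi_{\Gamma r}(\pi_0).
$$
So we can stop the stage at a deterministic index $k<M$ with
$$
\mathbb E\,\Psi_r(\pi_k)\le\delta/2+(4/M)\,\mathbb E\,\Psi_{\Gamma r}(\pi_0).
$$
Initially $\Psi_{\Gamma^L}(\pi)\le\Gamma^Le^\lambda$. Let $W$ be the list of signals from all $L$ stages. Then
$$
\mathbb E\,\Psi_1(\pi_W)\le\frac{\delta/2}{1-4/M}+\Big(\frac{4\Gamma}{M}\Big)^Le^\lambda\le\frac{2\delta}3+\frac\delta4<\delta.
$$
At most $s=2M\Gamma^L$ observations are used. ∎

### D.3 Step 3: The price rule

For each good $j$, let $q^j(p,x)\in[0,1]$ be continuous in $p$ for every $x\in\mathcal X$, and zero when $p^j>1$. Write $q^j(p,\nu)$ for its mean under $\nu$. Call $p$ *balanced for $\nu$* if $q^j(p,\nu)\le3/4$ for all goods and $q^j(p,\nu)\ge1/4$ for all priced goods.

**Lemma 8.** *For every finite family $\mathcal D$ of distributions on $\mathcal X$, some randomized rule maps $s$ observations to prices that, for every $\nu\in\mathcal D$, are balanced with probability at least $1-1/(2n)$.*

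*Proof.* Fix a prior $\pi$ on $\mathcal D$ with mean $\bar\nu$. Lemma 2 gives prices $p$ with $q^j(p,\bar\nu)\le1/2$, with equality for priced goods. Let $\zeta$ be the prior probability that $p$ is not balanced.

Put $V=0$ if $p$ is balanced for $\nu$. Otherwise let $V$ record a good $j$ and a sign for which $\pm(q^j(p,\nu)-q^j(p,\bar\nu))>1/4$. Given any nonzero value of $V$, the law of a fresh observation is at total variation distance at least $1/4$ from $\bar\nu$. Pinsker's inequality gives $I_1(V)\ge\zeta/8$.

On the other hand, $I(V;\nu)\le H(V)\le\zeta\log(2em/\zeta)$. If $\zeta\ge1/(4n)$, then $\eta I(V;\nu)\le\eta\zeta(\lambda+4)\le\zeta/16$, and so $\Psi_1(\pi)\ge\zeta/16$. In all cases,
$$
\zeta\le\frac1{4n}+16\,\Psi_1(\pi).
$$
Apply this argument to the posterior $\pi_W$ of Lemma 7. For each prior, we obtain a rule with average failure probability at most $1/(4n)+16\delta\le1/(2n)$.

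Prices matter only through the subset of $\mathcal D$ for which they are balanced, so finitely many price vectors suffice. There are then finitely many deterministic rules. The minimax theorem gives one randomized rule that meets the bound for every $\nu\in\mathcal D$. ∎

### D.4 Step 4: Clearing the market

If $c_{\min}\ge n$, zero prices work, so assume that $c_{\min}<n$. We first prove part (a). Put
$$
\epsilon=\epsilon_f/6,\qquad\kappa^j=c^j/n,\qquad B=\left\lceil\frac{3n\log(8mn^3)}{\epsilon^2c_{\min}}\right\rceil,\qquad s_0=sB.
$$
For large $C$, the capacity assumption gives $s_0\le\epsilon\epsilon_nn$.

Divide the arrival sequence into $R=\lfloor n/B\rfloor\ge6s$ blocks of $B$ agents, plus a remainder. The first $s$ blocks form the sample. They are served by serial dictatorship with capacities $s_0\kappa^j$.

Let $\mathcal X=\Theta^B$, so that $\log|\mathcal X|\le n\log\tau\le e^\lambda$. For a block $x$, let $\bar d^j(p,x)$ be the average of $d^j(\theta,p)$ over its members. Let $q^j(p,x)$ be $0$ when $\bar d^j\le(1-\epsilon)\kappa^j$, be $1$ when $\bar d^j\ge(1+\epsilon)\kappa^j$, and be linear in $\bar d^j$ in between. Let $\mathcal D$ consist of all empirical distributions of $R$ blocks.

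*Obtaining prices.* Condition on the empirical distribution $\nu$ of the $R$ realized blocks. Their order is uniformly random. To simulate $s$ independent draws from $\nu$, draw $s$ independent uniform indices from $\{1,\dots,R\}$. Relabel the distinct indices $1,2,\dots$ in order of first appearance, and read the corresponding blocks. This uses only the sample. By Lemma 8, we obtain prices $p$ that are balanced for $\nu$ with probability at least $1-1/(2n)$.

*Concentration after the sample.* Now condition instead on the sample and the price rule's coins. The remaining agents are in uniformly random order. Let $\mu^j$ be their average value of $d^j(\theta,p)$.

Consider a good $j$ and an interval of at least $B$ periods after the sample. We require both the average of $d^j$ and the average realized consumption over the interval to lie within $\epsilon\max\{\mu^j,\kappa^j\}$ of $\mu^j$. There are at most $2mn^2$ such requirements. By Lemma 1, each fails with probability at most $1/(4mn^3)$. Thus, with probability at least $1-1/n$, all of them hold and $p$ is balanced. Assume this event.

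*Clearing.* Balance implies that at least a quarter of the blocks have $\bar d^j<(1+\epsilon)\kappa^j$. The sample contains at most a sixth of the blocks, so one such block lies outside it. Hence
$$
\mu^j\le\frac{1+\epsilon}{1-\epsilon}\,\kappa^j\le(1+3\epsilon)\kappa^j.
$$
If $j$ is priced, some block outside the sample likewise has $\bar d^j>(1-\epsilon)\kappa^j$, which gives $\mu^j\ge(1-2\epsilon)\kappa^j$.

For $k\ge\epsilon_nn$ we have $k-s_0\ge B$. Consumption of $j$ in periods $s_0+1,\dots,k$ is therefore at most $(1+5\epsilon)(k-s_0)\kappa^j$. If $j$ is priced, it is at least $(1-3\epsilon)(k-s_0)\kappa^j$. Sample consumption is at most $s_0\kappa^j$, and $s_0\le\epsilon k$. So total consumption is at most $(1+6\epsilon)k\kappa^j$, and at least $(1-4\epsilon)k\kappa^j$ for priced goods. This proves (iii) and (iv). Conditions (i) and (ii) hold by construction.

For part (b), keep $B$ and $s_0$, give the sample empty bundles, and use $\kappa^j=c^j/(n-s_0)$. The weaker capacity assumption gives $s_0\le\epsilon_nn/6$. The same argument shows that final consumption is at most $(1+5\epsilon)c^j$, and at least $(1-3\epsilon)c^j$ for priced goods.

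Finally, fix the arrival order and all coin flips. In both mechanisms, each agent receives her best reported bundle from a menu that depends only on earlier reports. The earliest member of a misreporting group faces an unchanged menu, so she cannot strictly gain. ∎
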